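# The Complexity of Conditional Independence Implication for Natural Conditional Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The implication problem for conditional independence (CI) is studied for Spohn's natural conditional functions (NCFs), also called ranking functions. Studený proved that the CI-models of NCFs with finite state spaces have no finite complete axiomatization. Here it is shown that they have no recursively enumerable one. The implication problem for finite state spaces is $\Pi^0_1$-complete, even if every statement relates two single attributes given a third. When infinite state spaces are admitted, the problem for general CI-statements is $\Pi^0_2$-complete for bounded NCFs and $\Pi^1_1$-complete for all NCFs. In the last case even hyperarithmetical axiomatizations are excluded. For NCFs with values at most a fixed $r\ge 6$, the problem is $\Pi^0_1$-complete over finite state spaces and $\Sigma^0_1$-complete over arbitrary ones.

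**KEYWORDS:** *natural conditional function, conditional independence, implication problem, axiomatization, undecidability*

## 1. INTRODUCTION

A calculus of conditional independence (CI) should tell us which independence statements follow from given ones. Pearl and Paz [9] proposed the graphoid rules for this purpose. Studený [14] showed that no finite list of rules suffices for probability measures. The probabilistic implication problem was later proved undecidable by Li [7] and, independently, by Kühne and Yashfe [6]. Herrmann [3] had obtained the corresponding result for embedded multivalued dependencies in databases.

Spohn's natural conditional functions (NCFs) [12] carry a notion of CI of their own. It obeys the graphoid rules [5], but its laws differ from the probabilistic ones [13]. The closest predecessor of this paper is Studený's theorem [15, Theorem 1] that the CI-models of NCFs with finite state spaces cannot be characterized by finitely many inference rules. That theorem leaves room for a decision procedure, and for a complete list of rule schemata of unbounded length.

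Hannula [1] has since treated NCFs as relations over the tropical semiring, and complete calculi for several fragments over semirings are given in [1, 4]. The undecidability proofs in [3, 6, 7] do not apply to NCFs. They rest on functional dependencies, that is, on impossible combinations of states, whereas an NCF gives every combination a finite rank.

We locate the implication problem for NCFs exactly. The number of attributes is finite and is part of the input. Each entry of the following table is a completeness result under many-one reductions.

| Values of the NCF | Finite state spaces | Arbitrary state spaces |
|---|---|---|
| at most a fixed $r\ge6$ | $\Pi^0_1$ | $\Sigma^0_1$ |
| bounded | $\Pi^0_1$ | $\Pi^0_2$ |
| unrestricted | $\Pi^0_1$ | $\Pi^1_1$ |

The second section gives the definitions and the upper bounds. The third treats finite state spaces, the setting of Studený's theorem. There we use only statements about three single attributes, which is the smallest size possible, and we recover his theorem as a consequence. In the fourth section we express systems of linear equations between nonnegative functions by CI-statements, and derive the rest of the table. A combinatorial simulation needed in the third section is proved in the Appendix.

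## 2. BASIC NOTIONS AND UPPER BOUNDS

We write $\mathbb N=\{0,1,\dots\}$ and $x^+=\max(x,0)$.

**DEFINITION 1 (NCF, independence)** Let $N$ be a finite set of attributes, each with a nonempty state space $X_i$, and put $X_S=\prod_{i\in S}X_i$. An *NCF over $N$* is a function $\kappa:X_N\to\mathbb N$ with minimum $0$. For $x\in X_S$, the *marginal* $\kappa(x)$ is the minimum of $\kappa$ over all extensions of $x$. We put $\kappa(x|y)=\kappa(xy)-\kappa(y)$.

Let $T(N)$ be the set of triplets $\langle A,B|C\rangle$ of pairwise disjoint subsets of $N$ with $A,B\neq\emptyset$. Such a triplet *holds* in $\kappa$ if
$$\kappa(abc)+\kappa(c)=\kappa(ac)+\kappa(bc)\qquad(a\in X_A,\ b\in X_B,\ c\in X_C).$$
The triplets that hold form the *CI-model* of $\kappa$.

We omit braces around single attributes. Duplicating a state does not change the CI-model, so the convention of [15] that every attribute has at least two states is immaterial.

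**LEMMA 1** *The following hold for arbitrary state spaces.*

(a) *$\langle A,B|C\rangle$ holds iff $\kappa(abc)=f(ac)+g(bc)$ for some integer-valued $f,g$.*

(b) *Every CI-model is a graphoid. In particular, $\langle A,B\cup C|D\rangle$ implies $\langle A,C|D\rangle$ (decomposition), and $\langle A,B|C\rangle$ with $\langle A,C|B\rangle$ implies $\langle A,B\cup C|\emptyset\rangle$ (intersection).*

*Proof* These are Lemmas 1 and 2 of [15], the second of which is stated there for arbitrary spaces. In (a), finiteness is not needed. For fixed $c$, both $f$ and $g$ are bounded below because $\kappa\ge0$. Minimizing over $a$, over $b$, and over both then gives the defining identity. The converse is immediate. ■

**DEFINITION 2 (Rules)** A *rule* $\Sigma\to\sigma$ consists of a finite set $N$, antecedents $\Sigma\subseteq T(N)$ and a consequent $\sigma\in T(N)$. An NCF over $N$ *refutes* it if all antecedents hold and the consequent fails. For a class $\mathcal K$ of NCFs, $\mathrm{Imp}(\mathcal K)$ is the set of rules *valid* for $\mathcal K$, that is, refuted by no member of $\mathcal K$.

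A set $\mathcal R$ of rules *axiomatizes* $\mathcal K$ if, for every $N$, the CI-models over $N$ of members of $\mathcal K$ are exactly the subsets of $T(N)$ closed under the rules of $\mathcal R$ over $N$.

We consider the class $\mathsf{All}$ of all NCFs, the class $\mathsf{Bd}$ of bounded NCFs, and the class $\mathsf{Fin}$ of NCFs with finite state spaces. A subscript $r$ restricts the values to $\{0,\dots,r\}$. For the arithmetical and analytical hierarchies see [11].

**LEMMA 2** *The sets $\mathrm{Imp}(\mathsf{Fin})$ and $\mathrm{Imp}(\mathsf{Fin}_r)$ are $\Pi^0_1$. The set $\mathrm{Imp}(\mathsf{All}_r)$ is $\Sigma^0_1$, $\mathrm{Imp}(\mathsf{Bd})$ is $\Pi^0_2$, and $\mathrm{Imp}(\mathsf{All})$ is $\Pi^1_1$.*

*Proof* Finite counterexamples can be enumerated, which gives the first claim.

An NCF with values at most $r$ is a many-sorted structure with predicates "$\kappa(x)\le k$" for $k\le r$. Every CI-statement is a first-order sentence about this structure. By the completeness theorem, $\mathrm{Imp}(\mathsf{All}_r)$ is $\Sigma^0_1$ uniformly in $r$. The intersection of these sets is $\mathrm{Imp}(\mathsf{Bd})$.

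Finally, let any $\kappa$ refute a rule. Choose nonempty countable sets $X_i'\subseteq X_i$ containing a violation of the consequent, such that every partial tuple from these sets has a minimizing extension in $X'_N$. Countably many closure steps achieve this. The restriction of $\kappa$ has the restricted marginals, so it still refutes the rule. After duplicating states we may take $X'_i=\mathbb N$. Thus invalidity asserts the existence of a function $\mathbb N^N\to\mathbb N$ with an arithmetical property. ■

Our Turing machines start on the empty tape and either accept, reject, or run forever. The next lemma is the usual argument from effective inseparability.

**LEMMA 3** *Let $I$ be a set of rules and let $M\mapsto R_M$ be computable. Suppose that $R_M\in I$ if $M$ accepts and $R_M\notin I$ if $M$ rejects. If $I$ belongs to $\Sigma^0_1$ or to $\Pi^0_1$, then it is complete for that class.*

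*Proof* Let $I$ and $K\subseteq\mathbb N$ be $\Sigma_1^0$. Given $n$, the recursion theorem effectively provides a machine $M$ that enumerates $K$ and $I$ in parallel. It accepts if $n$ appears in $K$ first, and rejects if $R_M$ appears in $I$ first. Rejection would contradict the hypothesis, so $n\in K$ iff $R_M\in I$. For $\Pi^0_1$, pass to the complement of $I$ and exchange the two verdicts. ■

We represent machines by *two-stack programs*. Such a program has a finite alphabet $\Gamma$ containing a marker $\#$, and finitely many instructions $(s,\alpha,\beta)\to(s',\alpha',\beta')$. Here $s,s'$ are control states and the other entries are words. The instruction takes each configuration $(s,v\alpha,w\beta)$ to $(s',v\alpha',w\beta')$. The marker may occur only as the first letter of both $\alpha$ and $\alpha'$, or of both $\beta$ and $\beta'$. Hence nothing before the last marker of a stack is ever read.

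Storing the two visited halves of the tape on the stacks gives the following standard facts.

**(P1)** From a machine $M$ one can compute a program whose run from $(s_0,\#,\#)$ reaches the state $s_+$ iff $M$ accepts, and the state $s_-$ iff $M$ rejects. At most one instruction applies to any configuration, none applies in $s_\pm$, and all instructions satisfy $0<|\alpha\beta|\le|\alpha'\beta'|$.

**(P2)** From an index of a recursively enumerable set $W\subseteq\{0,1\}^*$ one can compute a program which, for $v\in\{0,1\}^*$, reaches $s_+$ from $(s_0,\#v,\#)$ iff $v\in W$.

## 3. UNDECIDABILITY FOR FINITE STATE SPACES

A statement about three attributes factors one two-dimensional marginal through another. We shall read such a factorization as pushing a letter onto a stack.

**DEFINITION 3 (Board)** Let $G,H$ be disjoint finite directed graphs with roots $i_0,j_0$. Assume that they have no loops, no opposite arrows, and no three pairwise adjacent vertices. A *cell* is a pair $(i,j)$ of vertices of $G$ and $H$. A *move* is a pair of cells $((i,j),(i',j))$ with $i\to i'$, or $((i,j),(i,j'))$ with $j\to j'$. A *board* consists of $G$, $H$, a set of *allowed* moves, and a set of *target* cells.

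A *position* is a pair $(v,w)$ of directed walks starting at the two roots. It lies *over* the cell formed by their last vertices. An allowed move $((i,j),(i',j))$ links every position $(v,w)$ over $(i,j)$ with $(vi',w)$. An allowed move $((i,j),(i,j'))$ links it with $(v,wj')$. Links are undirected. We denote by $\mathcal C$ the connected component of the position $(i_0,j_0)$.

**PROPOSITION 1** *From a machine $M$ one can compute a board with the following properties. If $M$ accepts, then $\mathcal C$ contains a position over a target. If $M$ rejects, then $\mathcal C$ is finite and contains no such position.*

The proof is given in Section 5.

The *rule of a board* has the vertices of $G$ and $H$ as attributes. Its consequent is $\langle i_0,j_0|\emptyset\rangle$, and its antecedents are

- $\langle i,j|i'\rangle$ for each allowed move $((i,j),(i',j))$,
- $\langle i,j|j'\rangle$ for each allowed move $((i,j),(i,j'))$,
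- $\langle i,j|\emptyset\rangle$ for each target $(i,j)$.

**LEMMA 4** *If $\mathcal C$ contains a position over a target, then the rule of the board is valid for all NCFs.*

*Proof* Let $\kappa$ satisfy the antecedents. We multiply $\mathbb N$-valued matrices, possibly infinite, by the associative operation $(PQ)(x,z)=\min_y[P(x,y)+Q(y,z)]$. For $x\in X_i$, $x'\in X_{i'}$, $y\in X_j$ and $y'\in X_{j'}$ put
$$F_{ij}(x,y)=\kappa(xy),\qquad K_{ii'}(x,x')=\kappa(x|x'),\qquad L_{j'j}(y',y)=\kappa(y|y').$$
The antecedent $\langle i,j|i'\rangle$ says that $\kappa(xx'y)=\kappa(x|x')+\kappa(x'y)$. Minimizing over $x'$ gives $F_{ij}=K_{ii'}F_{i'j}$. Likewise $\langle i,j|j'\rangle$ gives $F_{ij}=F_{ij'}L_{j'j}$.

Assign to the position $(i_0\dots i_k,\ j_0\dots j_l)$ the matrix
$$K_{i_0i_1}\cdots K_{i_{k-1}i_k}\,F_{i_kj_l}\,L_{j_lj_{l-1}}\cdots L_{j_1j_0}.$$
Linked positions receive the same matrix, so every position in $\mathcal C$ receives $F_{i_0j_0}$. Over a target, the middle factor has the form $f(x)+g(y)$. This form is preserved by multiplication on either side. Hence $F_{i_0j_0}$ has it, and Lemma 1(a) applies. ■

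For the converse we need an NCF whose states are walks. Fix $D\in\mathbb N$. For a vertex $i$ of $G$, let $X_i$ consist of a symbol $*$ and of all walks from the root to $i$ with at most $D$ arrows. For $v\in X_i$ and $i\to k$, put $v\cdot k=vk$ if $v$ is a walk with fewer than $D$ arrows, and $v\cdot k=*$ otherwise.

**LEMMA 5** *There is a finite set of "worlds" $\omega$, each having an entry in every $X_i$, a cost $\rho(\omega)\in\mathbb N$ and a label $\lambda(\omega)$, with the following properties.*

(a) *For $v\in X_i$ there is a unique cheapest world with entry $v$ at $i$. Its label is $v$, and its cost is $0$ if $v=*$.*

(b) *For $i\to i'$ and $(v,v')\in X_i\times X_{i'}$ there is a unique cheapest world with these two entries. Its label is $v$ if $v'=v\cdot i'$, and $v'$ otherwise.*

*Proof* Give a walk $v$ with $k$ arrows the level $\operatorname{lv}(v)=D+1-k$, and put $\operatorname{lv}(*)=0$. There are three kinds of worlds.

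1. The world $\omega_*$ has all entries $*$, cost $0$ and label $*$.
2. For a walk $v\in X_i$, the world $\omega_v$ has one *principal* vertex $i$, with entry $v$. Its cost is $2\operatorname{lv}(v)$ and its label is $v$.
3. For $i\to i'$, $v\in X_i\setminus\{*\}$ and $v'\in X_{i'}\setminus\{v\cdot i'\}$, there is a world with principal vertices $i,i'$ and entries $v,v'$ there. Its cost is $2\max(\operatorname{lv}(v),\operatorname{lv}(v'))+1$ and its label is $v'$.

In the last two kinds, the entry at a nonprincipal vertex $k$ is $u\cdot k$ if an arrow leads to $k$ from a principal vertex with entry $u$. Otherwise it is $*$. This is unambiguous because $G$ has no triangles. In every world $\omega\ne\omega_*$, all entries have level at most $\lfloor\rho(\omega)/2\rfloor$, and nonprincipal entries have strictly smaller level.

Consequently a world with entry $v\neq*$ costs at least $2\operatorname{lv}(v)$, with equality only for $\omega_v$. This proves (a).

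In (b), if $v'=v\cdot i'$, then $\omega_v$ has both entries. If $v=*\ne v'$, then $\omega_{v'}$ has both entries. In these cases (a) gives the claim.

In the remaining case there is a world of the third kind for the pair, of cost $2n+1$, where $n=\max(\operatorname{lv}(v),\operatorname{lv}(v'))$. Let $\omega$ be any world with these entries and cost at most $2n+1$. An entry of level $n$ must be principal in $\omega$, so at least one of $i,i'$ is principal. If $i'$ were not principal, we would have $v'=v\cdot i'$. If $i$ were not principal, we would have $v=*$, since there is no arrow $i'\to i$ and $i$ is not adjacent to any neighbour of $i'$. Both are excluded, so $\omega$ is the stated world of the third kind. ■

**LEMMA 6** *If $\mathcal C$ is finite and contains no position over a target, then the rule of the board is refuted in $\mathsf{Fin}$.*

*Proof* Take $D$ larger than the number of arrows of every walk occurring in $\mathcal C$, and apply Lemma 5 to both $G$ and $H$. Let $\chi$ be the indicator of $\mathcal C$, with value $0$ if an argument is $*$. For an allowed move $((i,j),(i',j))$ we have
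$$\chi(v,w)=\chi(v\cdot i',w)\qquad(v\in X_i,\ w\in X_j).\tag{1}$$
Indeed, either the two arguments are linked positions, or both values are $0$.

Give a pair of worlds, one for each graph, the weight
$$\rho(\omega)+\rho(\omega')+\chi(\lambda(\omega),\lambda(\omega')).$$
Let $\kappa(x)$ be the least weight of a pair with entries $x$. If there is no such pair, let $\kappa(x)$ be the largest of all weights. The pair $(\omega_*,\omega_*)$ has weight $0$, so $\kappa$ is an NCF.

Prescribe the entries at one vertex, or at the two ends of one arrow, in each graph. The least weight is attained by the two cheapest worlds, because any other choice increases the total cost by at least $1$ and $\chi\in\{0,1\}$. Write $\rho(v)$ and $\rho(v,v')$ for the least costs in Lemma 5. That lemma and (1) give
$$\kappa(vw)=\rho(v)+\rho(w)+\chi(v,w)$$
for every cell, and
$$\kappa(vv'w)=\rho(v,v')+\rho(w)+\chi(v',w)$$
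for every allowed move $((i,j),(i',j))$.

By Lemma 1(a), the second formula yields $\langle i,j|i'\rangle$. Moves in $H$ are symmetric. Over a target $\chi$ vanishes, so the first formula yields $\langle i,j|\emptyset\rangle$. Finally, $\chi(i_0,j_0)=1$, while $\chi(i_0,*)=\chi(*,j_0)=\chi(*,*)=0$. So the marginal on the two roots is not of the form $f(v)+g(w)$, and the consequent fails. ■

**THEOREM 1** *The set $\mathrm{Imp}(\mathsf{Fin})$ is $\Pi^0_1$-complete. This remains true for rules in which every triplet has the form $\langle a,b|c\rangle$ with single attributes $a,b,c$.*

*Proof* Given $M$, take the rule of the board from Proposition 1. By Lemmas 4 and 6 it is valid if $M$ accepts, and refuted in $\mathsf{Fin}$ if $M$ rejects.

To remove empty conditions, add an attribute $c$. For each $\langle i,j|\emptyset\rangle$ in the rule, including the consequent, add the antecedents $\langle c,i|j\rangle$ and $\langle c,j|i\rangle$, and replace the triplet by $\langle i,j|c\rangle$. By intersection, the added antecedents give $\langle c,\{i,j\}|\emptyset\rangle$, so the replaced triplet is equivalent to its replacement. A refuting NCF extends to one that does not depend on the state of $c$, and this extension satisfies the added antecedents. Now apply Lemmas 2 and 3. ■

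**COROLLARY 1** *No recursively enumerable set of rules axiomatizes $\mathsf{Fin}$. It is also undecidable whether a given subset of $T(N)$ is the CI-model of an NCF with finite state spaces.*

*Proof* Suppose $\mathcal R$ axiomatizes a class. Then $\Sigma\to\sigma$ is valid for that class iff $\sigma$ lies in the closure of $\Sigma$ under $\mathcal R$, that is, iff it has a finite derivation. For recursively enumerable $\mathcal R$ this condition is $\Sigma^0_1$, contrary to Theorem 1. A test for CI-models would decide validity, since $T(N)$ has finitely many subsets. ■

**REMARK 1** Corollary 1 implies Theorem 1 of [15], although the inference rules there need not be computable. A finite system in that sense has at most $k$ antecedents per instance, for some $k$. If it axiomatized $\mathsf{Fin}$, so would the set of all valid rules with at most $k$ antecedents. But this set is decidable. Attributes that occupy the same place in every triplet of a rule can be merged without affecting validity: take product spaces in one direction, and add dummy attributes in the other. After merging, at most $4^{k+1}$ attributes remain, so a finite table decides validity.

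**REMARK 2** Three attributes per triplet cannot be reduced to two. With binary state spaces, $\kappa(x)=x_ax_b$ satisfies every two-attribute triplet except $\langle a,b|\emptyset\rangle$ and $\langle b,a|\emptyset\rangle$. So implication among such triplets amounts to symmetry.

## 4. INFINITE STATE SPACES AND BOUNDED VALUES

The remaining results come from a second construction, which exploits the additive structure of ranks.

**DEFINITION 4 (Additive system)** An *additive system* has a finite nonempty set $U$ of coordinates, finitely many unknowns $f_j$ ($j\in J$), and finitely many constraints of the following kinds, where $A,B\subseteq J$ and $S\subseteq U$:

- **(E)** $\sum_{j\in A}f_j=\sum_{j\in B}f_j$.
- **(D)** $f_j$ depends only on the coordinates in $S$.
- **(Z)** Every assignment to the coordinates in $S$ extends to a zero of $f_j$.

A distinguished unknown $f_0$ is subject to (D) with $S=\emptyset$. A *solution* consists of nonempty sets $Y_i$ ($i\in U$) and functions $f_j:Y_U\to\mathbb N$ that satisfy the constraints and have $f_0>0$.

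Call a solution *small* if the $Y_i$ are finite, all unknowns and both sides of all equations are at most $2$, the unknowns subject to (Z) are at most $1$, and no side of an equation has more than two terms.

**PROPOSITION 2** *From an additive system one can compute a rule which is refuted by some NCF iff the system has a solution. A bounded solution gives a refutation in $\mathsf{Bd}$, and a small solution gives one in $\mathsf{Fin}_6$.*

*Proof* There are three steps.

**I. The rule.** We first enlarge the system.

- For each original unknown $f_j$, add unknowns $f_j',f_j''$, both subject to (Z) with $S=\emptyset$, and the equation $f_j=f_j'+f_j''$.
- For each original constraint (Z) on $f_j$ and $S$, add unknowns $\bar f,\hat f$, the equations $\bar f=f_j$ and $\hat f=f_j+\bar f$, and the constraint (Z) on $\hat f$ and $S$.

Every solution extends to the enlarged system. Indeed, duplicate a point if necessary so that $|Y_U|\ge2$, and split each $f_j$ according to a partition of $Y_U$ into two nonempty parts. Bounded solutions stay bounded. For a small solution, every side of an equation still has at most two terms and value at most $2$.

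For each equation of the enlarged system, with sides $A,B$, take a new index $g$ and put $A\cup\{g\}$ and $B\cup\{g\}$ into a family $\mathcal A$. Take one more new index $g_0$ and put $\{0,g_0\}$ into $\mathcal A$. From now on $J$ includes all added indices. Each of its elements belongs to a member of $\mathcal A$.

The attributes are the elements of $J$ and $U$, and two further ones, $p$ and $t$. Put $V=U\cup\{t\}$. The consequent is $\langle p,V|g_0\rangle$. The antecedents are the following, with triplets having an empty first or second component omitted:

- **(A1)** $\langle p,V|A\rangle$ for $A\in\mathcal A$.
- **(A2)** $\langle j,A\setminus\{j\}|C\rangle$ for $j\in A\in\mathcal A$ and $C\in\{\emptyset,\{p\},V\}$.
- **(A3)** $\langle i,V\setminus\{i\}|\emptyset\rangle$ for $i\in V$.
- **(A4)** $\langle j,U\setminus S|S\cup\{t\}\rangle$ for each constraint (D) on $f_j$ and $S$.
- **(A5)** $\langle j,S\cup\{t\}|\emptyset\rangle$ for each constraint (Z) on $f_j$ and $S$.

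**II. A refutation gives a solution.** Let $\kappa$ refute the rule. For $\pi\in X_p$, $z\in X_V$ and $x\in X_j$ put
$$c_j(\pi,x,z)=\kappa(x|\pi)+\kappa(x|z)-\kappa(x),\qquad f_j(\pi,z)=\min_x c_j(\pi,x,z).$$
The minimum is an integer, since $c_j\ge-\kappa(z)$.

Let $A\in\mathcal A$. By (A2) and decomposition, each of $\kappa(x_A)$, $\kappa(x_A|\pi)$ and $\kappa(x_A|z)$ is the sum of the corresponding one-attribute terms. So (A1) gives
$$\kappa(\pi x_Az)=\kappa(\pi)+\kappa(z)+\sum_{j\in A}c_j(\pi,x_j,z).\tag{2}$$
Minimizing over $x_A$, we find
$$\sum_{j\in A}f_j(\pi,z)=\kappa(\pi z)-\kappa(\pi)-\kappa(z).$$
The right side does not depend on $A$. Hence the $f_j$ satisfy all equations of the enlarged system.

Take $A=\{0,g_0\}$ in (2) and minimize over $x_0$ only. For $x\in X_{g_0}$ this gives
$$\kappa(\pi xz)+\kappa(x)-\kappa(\pi x)-\kappa(xz)=f_0(\pi,z).$$
Since the consequent fails, $f_0$ is nonzero somewhere. Fix the states $\pi$ of $p$ and $\theta$ of $t$ at such a point, and write $f_j(u)=f_j(\pi,u\theta)$ for $u\in X_U$. By (A4), these functions satisfy (D). In particular $f_0$ is a nonzero constant.

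It remains to obtain nonnegativity and (Z). Put
$$h(u)=\sum_{i\in U}\kappa(u_i),\qquad Y_i=\{u_i\in X_i:\kappa(u_i)=0\}.$$
The $Y_i$ are nonempty, and $Y_U$ is the zero set of $h$. Consider a constraint (Z) of the enlarged system, on $f_j$ and $S$, and fix $y\in Y_S$. For $u\in X_U$ extending $y$, (A3) gives $h(u)=\kappa(u\theta)-\kappa(y\theta)$. Together with (A5), this yields for every $x\in X_j$
$$\min_{u\text{ extends }y}\,[h(u)+\kappa(x|u\theta)]=\kappa(x|y\theta)=\kappa(x).$$
Exchanging the two minimizations, we obtain
$$\min_{u\text{ extends }y}\,[h(u)+f_j(u)]=\min_x\kappa(x|\pi)=0.\tag{3}$$

By (3), every unknown subject to (Z) is nonnegative on $Y_U$. Each original unknown is a sum of two of these, so it is nonnegative on $Y_U$ too. In particular $f_0>0$.

Now let the constraint (Z) be an original one, and choose $u$ attaining the minimum in (3). Applying (3) to $\hat f=2f_j$ gives
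$$0\le h(u)+2f_j(u)=-h(u).$$
Thus $h(u)=0$ and $f_j(u)=0$, so $y$ extends to a zero of $f_j$ within $Y_U$. The restrictions to $Y_U$ therefore solve the original system.

**III. A solution gives a refutation.** Extend the solution as in step I. Let $\tau$ be the pointwise maximum of $f_0$ and of all sides of equations. Define the nonnegative functions $f_g$ for the new indices, including $g_0$, so that
$$\sum_{j\in A}f_j=\tau\qquad(A\in\mathcal A).$$
Put $X_i=Y_i$ for $i\in U$, $X_p=X_t=\{0,1\}$, and $X_j=\{n\in\mathbb N:n\le\sup\tau\}$ for $j\in J$. Define
$$\kappa(\pi\,x_J\,u\,\theta)=\begin{cases}\sum_{j\in J}(\theta f_j(u)-x_j)^+,&\pi=0,\\ \theta\tau(u)+\sum_{j\in J}(x_j-\theta f_j(u))^+,&\pi=1.\end{cases}$$
This is an NCF, and minimizing over $x_j$ deletes the $j$th summand. Since $a+(x-a)^+=(a-x)^++x$, for $A\in\mathcal A$ we get
$$\kappa(\pi\,x_A\,u\,\theta)=\sum_{j\in A}\big[(\theta f_j(u)-x_j)^++\pi x_j\big].\tag{4}$$

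We check the antecedents by Lemma 1(a). Formula (4) gives (A1). Minimizing it over $\pi$, over $(u,\theta)$, and over all three gives respectively
$$\sum_{j\in A}(\theta f_j(u)-x_j)^+,\qquad\sum_{j\in A}\pi x_j,\qquad0,$$
which proves (A2). The marginal on $V$ is zero, which proves (A3). The marginal on $\{j\}\cup V$ is $(\theta f_j(u)-x_j)^+$, so (D) gives (A4). Under (Z), the marginal on $\{j\}\cup S\cup\{t\}$ is zero, which gives (A5).

Take $A=\{0,g_0\}$ in (4) and minimize over $x_0$. The marginal on $\{p,g_0\}\cup V$ is
$$(\theta f_{g_0}(u)-x)^++\pi x+\pi\theta f_0.$$
For fixed $x$ and $u$, this is not a function of $\pi$ plus a function of $\theta$, because $f_0>0$. So the consequent fails.

If the solution is bounded, then so is $\kappa$. If it is small, then all state spaces are finite, $\tau\le2$, and $|A|\le3$ for $A\in\mathcal A$. In that case (4) is at most $6$, so $\min(\kappa,6)$ has the same marginals as $\kappa$ on the sets $\{p\}\cup A\cup V$. Every triplet of the rule lies within such a set. Hence $\min(\kappa,6)$ refutes the rule. ■

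To describe computations we also need to substitute into the arguments of the unknowns.

**DEFINITION 5 (Shift system)** A *shift system* over a finite alphabet $\Gamma$ is a finite set of inequalities between sums of distinct terms. A term is either the symbol $e$ or an expression $g(\xi\alpha,\eta\beta)$, with $g$ an unknown and $\alpha,\beta\in\Gamma^*$.

A *solution* consists of nonempty sets $Y_1,Y_2$ with right actions of the monoid $\Gamma^*$, an integer $e>0$, and functions $g:Y_1\times Y_2\to\mathbb N$, such that the inequalities hold for all $\xi\in Y_1$ and $\eta\in Y_2$. It is *tame* if each $g$ is $\{0,1\}$-valued or depends on $\xi$ only.

We eliminate substitution by copying through spare coordinates, a device familiar from cylindric algebra (compare [8]).

**LEMMA 7** *From a shift system one can compute an additive system with the following properties.*

(a) *If the additive system has a solution, so does the shift system.*

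(b) *A tame solution of the shift system gives a solution of the additive system, which is bounded if the given one is.*

(c) *Suppose each inequality has at most one term on each side. Then a $\{0,1\}$-valued solution with $e=1$ and finite $Y_1,Y_2$ gives a small solution.*

*Proof* Take $U=\{1,1',2,2'\}$ and let $f_0$ stand for $e$. Introduce an unknown $g_{\alpha,\beta}$ depending only on $\{1,2\}$ for each term $g(\xi\alpha,\eta\beta)$, and likewise for all pairs of suffixes of $\alpha$ and $\beta$. Impose the given inequalities on these unknowns.

Introduce unknowns $\gamma$ and $\gamma_a$ ($a\in\Gamma$) depending only on $\{1,1'\}$. Impose (Z) on $\gamma$ with $S=\{1'\}$, and on each $\gamma_a$ with $S=\{1\}$. Whenever $g_{a\alpha,\beta}$ has been introduced, add a new unknown $\tilde g$ depending only on $\{1',2\}$ and require
$$|g_{\alpha,\beta}-\tilde g|\le\gamma,\qquad|g_{a\alpha,\beta}-\tilde g|\le\gamma_a.\tag{5}$$
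Do the same for the second argument, with new unknowns and the coordinates $2,2'$. Each condition in (5) is a pair of inequalities of the form $f\le f'+f''$. Turn every inequality into an equation by adding a slack unknown to its smaller side.

(a) Given $\xi\in Y_1$ and $a\in\Gamma$, choose $\xi'\in Y_{1'}$ with $\gamma_a(\xi,\xi')=0$. Then choose an element of $Y_1$, to be called $\xi a$, with $\gamma(\xi a,\xi')=0$. By (5),
$$g_{a\alpha,\beta}(\xi,\eta)=\tilde g(\xi',\eta)=g_{\alpha,\beta}(\xi a,\eta).$$
Define the action on $Y_2$ in the same way. By induction, $g_{\alpha,\beta}(\xi,\eta)=g_{\varepsilon,\varepsilon}(\xi\alpha,\eta\beta)$, where $\varepsilon$ is the empty word. So the functions $g_{\varepsilon,\varepsilon}$ solve the shift system.

(b) Put $Y_{1'}=Y_1$ and $g_{\alpha,\beta}(\xi,\eta)=g(\xi\alpha,\eta\beta)$. In (5) take $\tilde g(\xi',\eta)=g_{\alpha,\beta}(\xi',\eta)$ and
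$$\gamma(\xi,\xi')=\max_{g_{\alpha,\beta},\ \eta}|g_{\alpha,\beta}(\xi,\eta)-g_{\alpha,\beta}(\xi',\eta)|,\qquad\gamma_a(\xi,\xi')=\gamma(\xi a,\xi').$$
Treat the second argument symmetrically. Tameness makes the maxima finite for both arguments. Then (5) holds, and (Z) holds because $\gamma(\xi,\xi)=0$. Boundedness is preserved.

(c) Here all functions in (b), except the slack unknowns, are $\{0,1\}$-valued. Each equation has at most two terms per side, and one of its sides contains no slack unknown. So the solution is small. ■

**THEOREM 2** *The implication problems have the following complexities.*

(a) *$\mathrm{Imp}(\mathsf{All})$ is $\Pi^1_1$-complete.*

(b) *$\mathrm{Imp}(\mathsf{Bd})$ is $\Pi^0_2$-complete.*

(c) *For every $r\ge6$, $\mathrm{Imp}(\mathsf{All}_r)$ is $\Sigma^0_1$-complete and $\mathrm{Imp}(\mathsf{Fin}_r)$ is $\Pi^0_1$-complete.*

*Proof* The upper bounds are in Lemma 2. With a two-stack program we associate unknowns $P_s$, one for each control state, and the inequalities
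$$P_{s_+}(\xi,\eta)\le0,\qquad P_s(\xi\alpha,\eta\beta)\le P_{s'}(\xi\alpha',\eta\beta')\tag{6}$$
for all instructions. If the program reaches $s_+$ from $(s,v,w)$, then (6) forces $P_s(\xi v,\eta w)=0$ for all $\xi,\eta$.

**I. Encoding a tree.** Let $\mathcal T$ be a nonempty set of finite sequences of natural numbers, closed under initial segments and with recursively enumerable complement. As in Harel's reductions [2], we turn infinite branching into a recurrence condition. Encode $(k_1,\dots,k_n)$ by $0^{k_1}1\cdots0^{k_n}1$, and let $W$ be the set of codes of sequences outside $\mathcal T$. Take (6) for the program given by (P2), and add
$$e\le m(\xi\#,\eta),\qquad m(\xi,\eta)\le P_{s_0}(\xi,\eta\#),\tag{7}$$
$$m(\xi,\eta)\le m(\xi0,\eta)+m(\xi1,\eta),\tag{8}$$
$$m(\xi,\eta)+\varphi(\xi0,\eta)\le\varphi(\xi,\eta).\tag{9}$$

Suppose this shift system has a solution. Fix $\xi,\eta$ and abbreviate $m(\xi\#v,\eta)$ to $m[v]$. By (7), $m[\varepsilon]>0$, and $m[v]=0$ for $v\in W$.

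Let $m[v]>0$. Iterating (9) gives $\sum_km[v0^k]\le\varphi(\xi\#v,\eta)$, so $m[v0^k]=0$ for some $k$. Iterating (8) gives
$$m[v]\le m[v0^k]+\sum_{i<k}m[v0^i1].$$
Hence $m[v0^i1]>0$ for some $i$. Starting from $\varepsilon$ and repeating this argument, we obtain an infinite sequence none of whose initial segments has its code in $W$. It is an infinite path of $\mathcal T$.

Conversely, let $(k_1,k_2,\dots)$ be an infinite path, and put $\zeta=0^{k_1}10^{k_2}1\cdots$. Take $Y_1=Y_2=\Gamma^*$ with concatenation, and $e=1$. Let $P_s(\xi,\eta)$ be $0$ if the program reaches $s_+$ from $(s,\xi,\eta)$, and $1$ otherwise. Let $m(\xi,\eta)$ be $1$ if $\xi$ ends in $\#v$ for a prefix $v$ of $\zeta$, and $0$ otherwise. Put
$$\varphi(\xi,\eta)=\sum_{k\ge0}m(\xi0^k,\eta).$$
This sum is finite because $\zeta$ contains infinitely many ones. No prefix of $\zeta$ lies in $W$, so (7) holds. Inequalities (6), (8) and (9) follow directly from the definitions. The solution is tame. It is bounded if the path is bounded, since $\varphi\le1+\sup_nk_n$.

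By Lemma 7 and Proposition 2, we can thus compute from $\mathcal T$ a rule that is valid for $\mathsf{All}$ iff $\mathcal T$ has no infinite path. This rule is refuted in $\mathsf{Bd}$ whenever $\mathcal T$ has a bounded infinite path.

**II. Parts (a) and (b).** By Kleene's normal form [11], for every $\Pi^1_1$ set $K$ there is a uniformly recursive sequence of trees $\mathcal T_n$ such that $n\in K$ iff $\mathcal T_n$ has no infinite path. This proves (a).

For (b), let $E_n$ be the $n$th recursively enumerable set. The set $\{n:E_n=\mathbb N\}$ is $\Pi^0_2$-complete [11]. Let $\mathcal T_n$ consist of the empty sequence and all sequences whose first term is outside $E_n$. If $E_n=\mathbb N$, there is no infinite path. Otherwise there is a bounded one, namely $(k,0,0,\dots)$ with $k\notin E_n$.

**III. Part (c).** Given $M$, take (6) for the program given by (P1), together with $e\le P_{s_0}(\xi\#,\eta\#)$. If $M$ accepts, there is no solution.

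Suppose $M$ rejects. Let $Y_1=Y_2$ consist of a symbol $\bot$ and all words $\#v$, with $v$ free of markers, up to a length sufficient for the run. Put $\xi\#=\#$ for every $\xi$. For $a\ne\#$, let $\xi a$ be the concatenation if $\xi\ne\bot$ and the concatenation lies in $Y_1$, and $\bot$ otherwise. Put $e=1$. Let $P_s(\xi,\eta)$ be $1$ if $(s,\xi,\eta)$ occurs in the run from $(s_0,\#,\#)$, and $0$ otherwise.

Suppose $P_s(\xi\alpha,\eta\beta)=1$ for some instruction. Either $\alpha$ is free of markers and $\xi\alpha$ is an ordinary concatenation, or $\alpha$ begins with $\#$ and $\xi\alpha=\alpha$. The same holds for $\beta$. So the instruction applies to this configuration of the run, and $(s',\xi\alpha',\eta\beta')$ is the next one. As the run avoids $s_+$, we have a solution of the kind required in Lemma 7(c).

The rule given by Proposition 2 is therefore valid for $\mathsf{All}$ if $M$ accepts, and refuted in $\mathsf{Fin}_6$ if $M$ rejects. Lemma 3 completes the proof. ■

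**COROLLARY 2** *No $\Sigma^1_1$ set of rules, and in particular no hyperarithmetical one, axiomatizes $\mathsf{All}$. No $\Sigma^0_2$ set of rules axiomatizes $\mathsf{Bd}$. The families of CI-models of $\mathsf{Fin}$, $\mathsf{Bd}$ and $\mathsf{All}$ form a strictly increasing chain.*

*Proof* Derivability from a $\Sigma^1_1$ set of rules is $\Sigma^1_1$, and derivability from a $\Sigma^0_2$ set is $\Sigma^0_2$. So the first two claims follow as in Corollary 1. The three families are nested, and they differ because their implication problems have different complexities. ■

## 5. APPENDIX: PROOF OF PROPOSITION 1

We make the computation symmetric, as Post did for Thue systems [10], and then store the control state in the two graphs.

**I. Elementary transitions.** Take the program from (P1) and add the initial instruction $(s_{\rm in},\varepsilon,\varepsilon)\to(s_0,\#,\#)$, with a fresh state $s_{\rm in}$. The restriction on markers plays no role in this proof. Call the states present so far *main* states.

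Replace each instruction by a chain of elementary transitions through intermediate states of its own. The chain pops $\alpha$ and $\beta$ and then pushes $\alpha'$ and $\beta'$, one letter at a time. We record each transition in its pushing direction. Thus a *left* transition from $q$ to $q'$ with letter $a$ joins every $(q,v,w)$ to $(q',va,w)$, and a *right* transition joins it to $(q',v,wa)$. Let $\mathcal D$ be the component of $(s_{\rm in},\varepsilon,\varepsilon)$ in the resulting undirected graph of configurations.

An intermediate state meets exactly two transitions, and each transition is a partial bijection between configurations. So deleting the main configurations leaves paths of bounded length, each following part of one chain. Such a path connects two main configurations exactly when it executes the corresponding instruction. The main configurations in $\mathcal D$ are therefore those reachable from the initial one by instructions applied forwards or backwards.

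Suppose $M$ halts, and let $c$ be the final configuration. By determinism, the property "the run from this configuration ends in $c$" is preserved in both directions. So all main configurations in $\mathcal D$ have it. Their total stack length is at most that of $c$, and $c$ is the only one with state $s_+$ or $s_-$. Since all degrees are finite, $\mathcal D$ is finite. It contains a configuration with state $s_+$ iff $M$ accepts.

**II. Stacks as walks.** Let $G_0$ have a root $i_0$ and the vertices $\Gamma\times\mathbb Z_4$, with arrows
$$i_0\to(a,1),\qquad(a,k)\to(b,k+1)\qquad(a,b\in\Gamma,\ k\in\mathbb Z_4).$$
This graph is bipartite and has no opposite arrows. Its walks from the root correspond bijectively to words. Let $H_0$ be a disjoint copy with root $j_0$.

Refine each control state by recording the last vertices of the two walks, and refine the transitions accordingly. This does not change the graph of configurations. Each state $q$ now has a cell $(i_q,j_q)$, and its configurations are the triples $(q,v,w)$ with $(v,w)$ over that cell. A left transition from $q$ to $q'$ has $i_q\to i_{q'}$ and $j_q=j_{q'}$, and joins every $(q,v,w)$ to $(q',vi_{q'},w)$. Right transitions are symmetric.

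**III. Removing the control state.** Obtain $G$ and $H$ by attaching new leaves to $G_0$ and $H_0$:

- for each state $q$, add $i_q\to q^L$ and $j_q\to q^R$;
- for each left transition $\delta$ from $q$ to $q'$, add $j_q\to\delta^R$;
- for each right transition $\delta$ from $q$ to $q'$, add $i_q\to\delta^L$.

The graphs satisfy the conditions of Definition 3. Let $C_q$ consist of the cells

- $(q^L,q^R)$, $(q^L,j_q)$ and $(i_q,q^R)$,
- $(q^L,\delta^R)$ and $(i_q,\delta^R)$ for each left transition $\delta$ incident with $q$,
- $(\delta^L,q^R)$ and $(\delta^L,j_q)$ for each right transition $\delta$ incident with $q$.

For the state of the initial configuration, add $(i_0,j_0)$ as well. The sets $C_q$ are pairwise disjoint. This uses that $i_q\ne i_{q'}$ for the two ends of a left transition, and $j_q\ne j_{q'}$ for those of a right transition.

Allow all moves between two cells of the same $C_q$. These *inner* moves only append or delete a leaf, and they connect $C_q$. Also allow $((i_q,\delta^R),(i_{q'},\delta^R))$ for each left transition $\delta$ from $q$ to $q'$, and $((\delta^L,j_q),(\delta^L,j_{q'}))$ for each right transition. The targets are the cells of those $C_q$ for which $q$ refines $s_+$.

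Project a position over a cell of $C_q$ to a configuration with state $q$ by deleting any leaf at the end of either walk. The positions projecting to a given configuration correspond bijectively to the cells of $C_q$. Inner moves connect these positions and preserve the projection. The move belonging to a left transition $\delta$ links $(v,w\delta^R)$ with $(vi_{q'},w\delta^R)$ exactly when $\delta$ joins their projections, and similarly for right transitions. There are no other links.

Consequently $\mathcal C$ is the full preimage of $\mathcal D$ under a map with finite nonempty fibres. Both assertions now follow from step I. ■

## 6. CONCLUSION

For finite state spaces, the failure of finite axiomatizability found in [15] cannot be repaired by any effective list of rules. Every sound calculus with checkable proofs misses a valid rule built entirely from statements $\langle a,b|c\rangle$. Infinite state spaces and unbounded ranks each give rise to new CI-models, and together they make implication as hard as deciding whether a recursive tree is well-founded.

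Three questions are left open. We have not determined the complexity for values bounded by $r$ when $1\le r\le5$. The reductions in Theorem 2 use triplets with more than three attributes, and we do not know whether this is necessary. Finally, all our reductions use an unbounded number of attributes, so they do not describe the CI-models over any particular small set of attributes.

## References

1. Hannula, M., Conditional independence on semiring relations, arXiv:2310.01910, 2023.
2. Harel, D., Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, *J. Assoc. Comput. Mach.* 33, 224–248, 1986.
3. Herrmann, C., On the undecidability of implications between embedded multivalued database dependencies, *Inform. and Comput.* 122, 221–235, 1995; corrigendum, 204, 1847–1851, 2006.
4. Hirvonen, M., Implication problems over positive semirings, arXiv:2510.08112, 2025.
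5. Hunter, D., Graphoids and natural conditional functions, *Internat. J. Approx. Reasoning* 5, 489–504, 1991.
6. Kühne, L., and Yashfe, G., On entropic and almost multilinear representability of matroids, arXiv:2206.03465, 2022.
7. Li, C. T., Undecidability of network coding, conditional information inequalities, and conditional independence implication, arXiv:2205.11461, 2022.
8. Maddux, R., The equational theory of CA₃ is undecidable, *J. Symbolic Logic* 45, 311–316, 1980.
9. Pearl, J., and Paz, A., Graphoids: A graph-based logic for reasoning about relevance relations, in *Advances in Artificial Intelligence II*, North-Holland, Amsterdam, 357–363, 1987.
10. Post, E. L., Recursive unsolvability of a problem of Thue, *J. Symbolic Logic* 12, 1–11, 1947.
11. Rogers, H., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.
12. Spohn, W., Ordinal conditional functions: A dynamic theory of epistemic states, in *Causation in Decision, Belief Change, and Statistics*, Vol. II, Kluwer, Dordrecht, 105–134, 1988.
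13. Spohn, W., On the properties of conditional independence, in *Patrick Suppes: Scientific Philosopher*, Kluwer, Dordrecht, 173–196, 1994.
14. Studený, M., Conditional independence relations have no finite complete characterization, in *Transactions of the 11th Prague Conference*, Vol. B, Kluwer, Dordrecht, 377–396, 1992.
15. Studený, M., Conditional independence and natural conditional functions, *Internat. J. Approx. Reasoning* 12, 43–68, 1995.
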